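\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\ux}{\underline x}
\newcommand{\ox}{\overline x}

\begin{document}

\title[Long-run outputs in Cournot models with tax evasion]{Long-run outputs and global stability in Cournot oligopoly models with tax evasion and time-varying delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the nonlinear gradient dynamics of $n$ heterogeneous Cournot firms which evade a sales tax and observe one another with time-varying delays. Costs and fines are convex, outputs lie in compact intervals, and marginal revenue is positive and decreasing there. From the static game we construct a box of outputs which attracts every solution, for all adjustment speeds and all bounded delays. Suppose also that each firm has a single stationary plan against each belief about its rivals, as happens with linear demand. Then the box is exact: with suitable speeds and delays and arbitrarily small observation errors, one solution fills it to any accuracy. In that case the equilibrium is globally stable for all speeds and delays, robustly to small errors, if and only if the box is a point. For two families of symmetric duopolies we compute sharp global thresholds for the fine and the audit probability.
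\end{abstract}

\maketitle

\section*{Introduction}

Goerke and Runkel \cite{GR} added tax evasion to the Cournot model by letting each firm choose a declared revenue along with its output. Bund\u au, Neam\c tu and Opri\c s \cite{BNO} studied the gradient dynamics of the resulting duopoly with a time delay, and found Hopf bifurcations. Villafuerte-Segura, Alvarado-Santos and Itz\'a-Ortiz \cite{VAI} gave conditions under which a symmetric duopoly is stable for every value of the delay. Since their conditions allow any fine with positive second derivative, they suggested that audits and fines may raise declared revenue while the market remains stable. The same authors later treated unequal marginal costs under hyperbolic demand \cite{IVA}. These results concern two firms, one constant delay and the linearization at the equilibrium. They leave open whether a market which starts away from equilibrium reaches it, and where it goes otherwise.

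Our purpose is to answer these questions for any number of heterogeneous firms when the speeds and the time-varying delays are arbitrary. We assume convex costs and fines, and positive decreasing marginal revenue on a compact set of outputs. The answer is an elimination procedure in the static game. Given an interval for the output of its rivals, a firm retains the declarations which satisfy its first order conditions against some probabilistic belief on that interval. It then retains the outputs which are optimal when such a declaration is held fixed and the rivals produce any quantity in the interval. Iteration gives a box $\B$, which we call the \emph{band}.

We prove that every solution approaches $\B$. If the first order conditions have one solution for each belief, then arbitrarily small observation errors suffice for a solution to fill $\B$ to any accuracy (Theorem~\ref{main}). This gives a necessary and sufficient condition for robust global stability. The converse part uses slowly adjusted declarations and delays which deliver information out of order. We do not claim that the band is exact for constant delays.

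In examples the criterion gives sharp thresholds, and no errors are needed. Take the symmetric duopoly of \cite{VAI,IVA} with price $1/X$, constant marginal cost, tax rate $\sigma$, audit probability $q$ and fine $Ne^2$ on the evaded amount $e$. By \cite{VAI}, firms with equal speeds have a locally stable equilibrium for every $N$ and every constant delay. We show that it is globally stable, for all speeds, delays and positive output bounds enclosing it, if and only if
\[
qN\le 1-\sigma .
\]

The closest global results we know are of two kinds. Milgrom and Roberts \cite{MR} showed that adaptive learning ends among the serially undominated strategies, a notion close to the rationalizability of Bernheim and Pearce \cite{Be,Pe}. That bound fails here: we exhibit persistent oscillations in games with a single rationalizable outcome. Karafyllis, Jiang and Athanasiou \cite{KJA} gave sufficient small-gain conditions for best reply adjustment with uncertain delays, without evasion. Iterating bounds on inputs and outputs is also familiar from monotone control systems \cite{AS}, but our firms need not respond monotonically to their rivals. Our main tool replaces this monotonicity by a family of barrier curves in the plane of one firm's two variables. For the converse we use the classical chattering controls \cite{Wa}, and we first treat one player against a prescribed opponent, as in \cite{MV}.

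The paper has four sections. Section~1 presents the model and the band. The main theorem is proved in Section~2. Section~3 contains the examples, and Section~4 gives some economic interpretations.

\section{The model}

There are $n\ge2$ firms. Firm $i$ produces a quantity $x_i$ in a nondegenerate interval $K_i=[\ux_i,\ox_i]\subset[0,\infty)$ and declares a revenue $z_i$. As in the differential equations of \cite{BNO,IVA,VAI}, no constraint is imposed on $z_i$. A \emph{box} is a product $B=\prod B_i$ of nonempty compact intervals $B_i\subset K_i$, and $B_{-i}$ denotes the interval $\sum_{j\ne i}B_j$. We put $K=\prod K_i$ and measure distances in $K$ with the maximum norm.

Let $p$ be the inverse demand and $0<\sigma<1$ the tax rate. Firm $i$ has cost $C_i$, fine $F_i$ and probability $0<q_i<1$ of being caught. When its rivals produce $y$ in total, its revenue is $R(x,y)=x\,p(x+y)$ and its expected profit is
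\[
P_i(x,z,y)=(1-q_i\sigma)R(x,y)-C_i(x)-(1-q_i)\sigma z-q_iF_i\bigl(R(x,y)-z\bigr).
\]
Put
\[
\pi_i=(1-\sigma)R-C_i,\qquad \kappa_i=(1-q_i)\sigma,\qquad \psi_i=q_iF_i'-\kappa_i .
\]
Subscripts $x,y,z$ denote partial derivatives, and we usually drop the index $i$ when discussing one firm. Then
\begin{equation}\label{grad}
P_x=\pi_x-\psi(R-z)\,R_x,\qquad P_z=\psi(R-z).
\end{equation}
The following hypotheses hold throughout.
\begin{itemize}
\item[(H1)] The functions $p$ and $C_i$ are of class $C^2$, with $p'<0$, $C_i'>0$ and $C_i''\ge0$. Moreover $R_x>0>R_{xx}$ on $K_i\times K_{-i}$.
\item[(H2)] The fine $F_i:\mathbb R\to\mathbb R$ is convex with locally Lipschitz derivative. The function $\psi_i$ has exactly one zero $e_i^*$ and is strictly increasing on $[e_i^*,\infty)$.
\end{itemize}
They have three consequences.
\begin{itemize}
\item[(P1)] $P_x$ is nondecreasing in $z$, and $P_z$ is nondecreasing in $x$.
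\item[(P2)] $P(\cdot,z,y)$ has a unique maximizer $f(z,y)$ in $K_i$, with $P_x>0$ to its left and $P_x<0$ to its right. The function $f$ is continuous, and nondecreasing in $z$.
\item[(P3)] There is a compact interval $J_i$ such that $P_z>0$ for $z$ below $J_i$ and $P_z<0$ for $z$ above $J_i$.
\end{itemize}
Indeed, (P1) follows from \eqref{grad}. For (P2), note that $P_x/R_x=1-\sigma-\psi(R-z)-C'/R_x$ is strictly decreasing in $x$. For (P3), take $J_i=[\min R-e^*,\max R-e^*]$.

If $P_z=0$ then $P_x=\pi_x$. Thus the equilibrium outputs $x^*$ are the Cournot equilibria for the profits $\pi_i$, which exist by concavity, and in equilibrium firm $i$ evades the amount $e_i^*$.

A firm with speeds $k_i,l_i>0$, which perceives the rival output $y_i(t)\in K_{-i}$, follows the equations
\begin{equation}\label{firm}
\dot x_i=k_i\,(P_i)_x(x_i,z_i,y_i),\qquad \dot z_i=l_i\,(P_i)_z(x_i,z_i,y_i).
\end{equation}
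Here $\dot x_i$ is replaced by $0$ when it points out of $K_i$ at an endpoint. Solutions are locally absolutely continuous. For a given measurable input $y_i$, this is a Lipschitz system projected on a convex set. It has a unique solution from each initial point \cite{Br}, which depends continuously on that point and on $k_i,l_i\ge0$ by Gronwall's inequality. The rectangle $\Sigma_i=K_i\times J_i$ is positively invariant.

The \emph{market} consists of the equations \eqref{firm} for all $i$, with
\begin{equation}\label{loop}
y_i(t)=\sum_{j\ne i}x_j\bigl(t-\tau_{ij}(t)\bigr)+\xi_i(t)\in K_{-i}
\end{equation}
and a continuous initial history of outputs in $K$. The delays $\tau_{ij}\ge0$ are bounded and measurable, and the $\xi_i$ are measurable observation errors. Apart from the output bounds, the model of \cite{VAI} is the case $n=2$, $\tau_{12}=0$, $\tau_{21}$ constant and $\xi_i=0$. We denote by $\Omega$ the set of limit points of $x(t)=(x_1(t),\dots,x_n(t))$ as $t\to\infty$.

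We now define the elimination procedure.

\begin{definition}\label{plans}
Let $I\subset K_{-i}$ be a compact interval. A \emph{belief} on $I$ is a finitely supported probability measure $\mu$ on $I$. We write $\E$ for the mean over $y$ with respect to $\mu$, and $P^\mu(x,z)=\E P(x,z,y)$. A point $(x,z)\in K_i\times\mathbb R$ is a \emph{stationary plan} for $\mu$ if
\[
P^\mu_z=0,\qquad P^\mu_x\ge0\ \text{ unless }x=\ux,\qquad P^\mu_x\le0\ \text{ unless }x=\ox .
\]
Let $z^-(I)$ and $z^+(I)$ be the least and the greatest declaration among the stationary plans of all beliefs on $I$. Define
\[
\Phi_i(I)=\Bigl[\min_{y\in I}f\bigl(z^-(I),y\bigr),\ \max_{y\in I}f\bigl(z^+(I),y\bigr)\Bigr],
\qquad \Phi(B)=\prod_i\Phi_i(B_{-i}).
\]
\end{definition}

By (P3), every $P^\mu$ has a maximizer, which is stationary, and all stationary plans lie in $\Sigma_i$. By Carath\'eodory's theorem in the plane, beliefs with at most three atoms give all stationary plans. Since stationarity is a closed condition, $z^\pm(I)$ are attained. For the same reason $\Phi_i$ is upper semicontinuous: if $I_m\to I$, then every neighborhood of $\Phi_i(I)$ contains $\Phi_i(I_m)$ for large $m$. Clearly $\Phi_i$ preserves inclusions.

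\begin{proposition}\label{band}
The boxes $B^0=K$, $B^{m+1}=\Phi(B^m)$ decrease to a box $\B$, called the band. It satisfies $\Phi(\B)=\B$ and contains every equilibrium output.
\end{proposition}

\begin{proof}
The sequence decreases because $B^1\subset B^0$ and $\Phi$ preserves inclusions. Hence $\Phi(\B)\subset B^{m+1}$ for all $m$, so $\Phi(\B)\subset\B$. Upper semicontinuity gives the opposite inclusion. An equilibrium satisfies $x^*\in\Phi(\{x^*\})$, so it belongs to each $B^m$ by induction.
\end{proof}

\begin{lemma}\label{compare}
Let $\mu$ be a belief on $I$. Suppose that at $(x,z)$ we have $P_z^\mu\ge0$, and either $P_x^\mu\ge0$ or $x=\ux$. Then $z\le z^+(I)$ and $x\le\max\Phi_i(I)$. Symmetrically, if $P_z^\mu\le0$, and either $P_x^\mu\le0$ or $x=\ox$, then $z\ge z^-(I)$ and $x\ge\min\Phi_i(I)$. In particular, the output of every stationary plan lies in $\Phi_i(I)$.
\end{lemma}

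\begin{proof}
By (P3), $P^\mu$ has a maximizer $(x',z')$ on $[x,\ox]\times[z,\infty)$. We check that it is stationary. Maximality gives $P^\mu_z(x',z')\le0$, with equality if $z'>z$. If $z'=z$, then (P1) gives $P_z^\mu(x',z')\ge P_z^\mu(x,z)\ge0$. Maximality also gives $P_x^\mu(x',z')\le0$ if $x'<\ox$, and $P_x^\mu(x',z')\ge0$ if $x'>x$. Finally, if $x'=x>\ux$, then (P1) gives $P_x^\mu(x',z')\ge P_x^\mu(x,z)\ge0$. Therefore $z\le z'\le z^+(I)$.

If $x>\ux$, some atom $y$ of $\mu$ has $P_x(x,z,y)\ge0$. Then $x\le f(z,y)\le f(z^+(I),y)$ by (P2). The second assertion follows by the reflection $(x,z)\mapsto(-x,-z)$, which preserves (P1)--(P3).
\end{proof}

To prove that the band is exact we need one more hypothesis, which is used only where stated.
\begin{itemize}
\item[(U)] For every firm $i$, each belief on $K_{-i}$ has only one stationary plan.
\end{itemize}

\begin{lemma}\label{unique}
Hypothesis {\rm(U)} holds if $p$ is linear. It also holds if every firm has $F'\ge0$ and $\kappa\,(\max R_{xx}-\min R_{xx})<\min|\pi_{xx}|$, where the extrema are taken over $K_i\times K_{-i}$.
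\end{lemma}

\begin{proof}
We have $P=\pi-\phi(R-z)$, where $\phi(e)=qF(e)-\kappa e$ is convex and $\phi'=\psi$. Let $(x_0,z_0)$ be stationary for $\mu$. Put $u(y)=\psi(R(x_0,y)-z_0)$ and $G(x)=\E[\pi(x,y)-u(y)R(x,y)]$. Since $\E u=0$, the tangent inequality for $\phi$ gives
\[
P^\mu(x,z)-P^\mu(x_0,z_0)\le G(x)-G(x_0).
\]
Now $G''=\E\pi_{xx}-\E[u\,(R_{xx}-\min R_{xx})]$. This is negative in the first case because $R_{xx}$ is constant, and in the second because $u\ge-\kappa$. As $G'(x_0)=P_x^\mu(x_0,z_0)$, the point $x_0$ is the only maximizer of $G$ on $K_i$. Thus every stationary plan maximizes $P^\mu$, and all of them have the same output.

If $P_z^\mu(x_0,z)=0$, then $R(x_0,y)-z\ge e^*$ for some atom $y$. By (H2), $P_z^\mu(x_0,z')>0$ for all $z'<z$. So the declaration is unique as well.
\end{proof}

\section{Long-run outputs}

This section proves the main theorem. We first bound the response of a single firm, then show that the bound can be approached, and finally connect the firms through the delays.

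\begin{proposition}\label{barrier}
Let $I\subset K_{-i}$ be a compact interval and $\varepsilon>0$. For every measurable input with values in $I$, the output of a solution of \eqref{firm} eventually remains within $\varepsilon$ of $\Phi_i(I)$. The waiting time is bounded in terms of $I$, $\varepsilon$, the speeds and a bound for $|z(0)|$.
\end{proposition}

\begin{proof}
By reflection it suffices to bound the output from above. By (P3), the solution stays in a compact rectangle $Q=K_i\times J'$ determined by the bound for $|z(0)|$. Choose $\eta>0$ so small that
\[
z_1=z^+(I)+\eta,\qquad x_1=\max_{y\in I}f(z_1,y)+\eta
\]
satisfy $x_1\le\max\Phi_i(I)+\varepsilon$. Note that $x_1>\max\Phi_i(I)$. Let
\[
S=\{(x,z)\in Q:\ x\ge x_1\ \text{ or }\ z\ge z_1\}.
\]

Fix a point of $S$. By Lemma~\ref{compare}, the convex hull of the vectors $(kP_x,lP_z)$, $y\in I$, does not meet the closed positive quadrant. This hull is compact, so some linear functional with nonnegative coefficients is negative on it. After a small perturbation both coefficients are positive. Thus there is $h>0$ with
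\begin{equation}\label{separate}
h\,kP_x+lP_z<0\qquad\text{for all }y\in I.
\end{equation}
The same $h$ works at nearby points, and \eqref{separate} is preserved by convex combinations of values of $h$. A finite partition of unity therefore gives a bounded smooth function $h:\mathbb R^2\to(0,\infty)$ which satisfies \eqref{separate} throughout $S$. Lemma~\ref{compare} also gives $P_z<0$, for all $y\in I$, at the points of $S$ with $x=\ux$.

The solution curves of $dz/dx=-h(x,z)$ are decreasing graphs over $\mathbb R$. Let $W(x,z)$ be the height at which the curve through $(x,z)$ meets the line $x=x_1$. Then $W$ is smooth, and
\[
W_z>0,\qquad W_x=hW_z,\qquad W\le z\ \text{ if }x\le x_1,\qquad W\ge z\ \text{ if }x\ge x_1 .
\]
In particular, every point of $Q$ with $W\ge z_1$ belongs to $S$.

Along the solution, $\dot W=W_z\,(h\dot x+\dot z)$. At almost every time, either $\dot x\le kP_x$, or else $x=\ux$ and $\dot x=0$. In both cases compactness bounds $\dot W$ by a negative constant while the solution is in $S$. Hence, after a bounded time, $W\le z_1$ forever. From then on $x\ge x_1$ implies $z\le z_1$, and so
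\[
\dot x=kP_x(x,z,y)\le kP_x(x,z_1,y).
\]
By (P2) and the choice of $x_1$, the right side is bounded by a negative constant for $x\ge x_1$ and $y\in I$. After a further bounded time, $x\le x_1$ forever.
\end{proof}

The \emph{averaged system} of a belief $\mu$ is \eqref{firm} with $P^\mu$ in place of $P$. The next lemma says that a rapidly changing input acts as a belief.

\begin{lemma}\label{chatter}
Fix the speeds, a belief $\mu$ and $T>0$. There are step inputs $y_m$, with values in the support of $\mu$, whose solutions converge to those of the averaged system, uniformly on $[0,T]$ and in the initial point in $\Sigma_i$. If $\mu$ has only one stationary plan, then the averaged solutions starting in $\Sigma_i$ converge to it uniformly as $t\to\infty$.
\end{lemma}

\begin{proof}
Let $y_m$ have period $1/m$ and spend the fraction $\mu(\{y\})$ of each period at the atom $y$. Write $V=(kP_x,lP_z)$ and $V^\mu=\E V$. Let $w_m$ be the solution with input $y_m$, and $w$ the averaged solution with the same initial point. The truncation at the endpoints can only decrease the derivative of $\|w_m-w\|^2$. Hence, if $L$ is a Lipschitz constant of $V$ in $(x,z)$,
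\[
\tfrac12\tfrac{d}{dt}\|w_m-w\|^2\le L\|w_m-w\|^2+\bigl\langle w_m-w,\ V(w,y_m)-V^\mu(w)\bigr\rangle .
\]
Freezing $w_m$ and $w$ at the start of each period changes the last term by $O(1/m)$, and the frozen term has mean zero over the period. So its integral over $[0,t]$ is $O(1/m)$, uniformly for $t\le T$. Gronwall's inequality proves the first assertion.

Along averaged solutions, $\frac{d}{dt}P^\mu=\dot x^2/k+\dot z^2/l$. The right side is a lower semicontinuous function of the state and vanishes only at stationary plans. If there is just one, it is the unique maximizer of $P^\mu$. The sets $\{P^\mu>\max P^\mu-\eta\}$ then form a basis of positively invariant neighborhoods of it in $\Sigma_i$. Outside each of them $\frac{d}{dt}P^\mu$ has a positive lower bound, so each is entered within a bounded time.
\end{proof}

\begin{definition}
Let $\alpha$ and $\beta$ be real numbers. Firm $i$ \emph{sweeps the pair $(\alpha,\beta)$ using $I$} if there are speeds and a step input $y:[0,T]\to I$ such that every solution of \eqref{firm} starting in $\Sigma_i$ has $\min_{[0,T]}x<\alpha$ and $\max_{[0,T]}x>\beta$.
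\end{definition}

\begin{proposition}\label{sweep}
Assume {\rm(U)}. If $\alpha>\min\Phi_i(I)$ and $\beta<\max\Phi_i(I)$, then firm $i$ sweeps $(\alpha,\beta)$ using $I$.
\end{proposition}

\begin{proof}
Let $w^+$ be a stationary plan with declaration $z^+(I)$. Choose $y^+\in I$ with $f(z^+(I),y^+)=\max\Phi_i(I)$, and take $k=1$. For $l=0$ and the constant input $y^+$, the output starting from $w^+$ converges to $\max\Phi_i(I)$ by (P2). So it exceeds $\beta$ at some time $t^+$. By continuous dependence, the same holds for all small $l>0$ and all initial points in a fixed neighborhood $U^+$ of $w^+$. Define $w^-,y^-,t^-,U^-$ symmetrically, and fix $l>0$ small enough for both.

By (U) and Lemma~\ref{chatter}, one step input in $I$ carries all of $\Sigma_i$ into $U^+$, and another carries all of $\Sigma_i$ into $U^-$. Apply the first, hold $y^+$ for a time $t^+$, apply the second, and hold $y^-$ for a time $t^-$.
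\end{proof}

\begin{proposition}\label{close}
Let $B=\prod[\alpha_i,\beta_i]$ be a box and $\eta\ge0$. Suppose that each firm $i$ sweeps $(\alpha_i+\eta,\beta_i-\eta)$ using $B_{-i}$. Then there are speeds, bounded piecewise linear delays, errors $|\xi_i|\le(n-1)\eta$ and a solution of the market such that each $(x_i,z_i)$ is periodic, $y_i(t)\in B_{-i}$, and $\Omega$ is a box which comes within $\eta$ of every point of $B$.
\end{proposition}

\begin{proof}
Prolong the sweeping inputs by constants to lengths $T_i$ whose reciprocals are rationally independent, and extend them periodically. The period map of firm $i$ is a continuous map of $\Sigma_i$ into itself. Brouwer's theorem gives a $T_i$-periodic solution, which we regard as defined for all real $t$. The range of $x_i$ is an interval which comes within $\eta$ of every point of $B_i$.

Divide the time axis into intervals $[t',t'')$ of length at most $T_i$ on which $y_i$ is constant. Write this constant as $\sum_{j\ne i}v_j$ with $v_j\in B_j$. Choose $t_j\in[t'-T_j,t']$ with $|x_j(t_j)-v_j|\le\eta$, and put $\tau_{ij}(t)=t-t_j$ on $[t',t'')$. Then $0\le\tau_{ij}\le T_i+T_j$, and \eqref{loop} holds with $|\xi_i|\le(n-1)\eta$. By Kronecker's theorem, $\Omega$ is the product of the ranges of the $x_i$.
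\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Assume {\rm(H1)} and {\rm(H2)}, and let $\B$ be the band.
\begin{enumerate}
\item[(a)] For all speeds, delays and initial histories, every solution without errors has $\Omega\subset\B$. Moreover, for each $\varepsilon>0$ there is $\delta>0$, independent of the speeds and delays, such that errors bounded by $\delta$ leave every point of $\Omega$ within $\varepsilon$ of $\B$.
\item[(b)] Assume also {\rm(U)}. For each $\delta>0$ there are speeds, delays, errors bounded by $\delta$ and a solution such that $\Omega\subset\B$ and every point of $\B$ is within $\delta$ of $\Omega$.
\item[(c)] Assume also {\rm(U)}. If a box $B$ lies in the interior of $\Phi(B)$ in $\mathbb R^n$, then there are speeds, delays and a solution without errors such that $\Omega\supset B$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a) we prove the following by induction on $m$. For each $\varepsilon>0$ there is $\delta>0$ such that, with errors bounded by $\delta$, the output $x(t)$ eventually stays within $\varepsilon$ of $B^m$. This is trivial for $m=0$.

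Assume it for $m$, and let $\varepsilon>0$. Let $I_i$ be the set of points of $K_{-i}$ within $n\varepsilon'$ of $B^m_{-i}$. By upper semicontinuity we may choose $\varepsilon'>0$ so that $\Phi_i(I_i)$ lies within $\varepsilon/2$ of $B_i^{m+1}$ for every $i$. Take $\delta\le\varepsilon'$ as provided by the induction hypothesis for $\varepsilon'$. Since the delays are bounded, eventually $y_i(t)\in I_i$. Proposition~\ref{barrier} completes the induction, and (a) follows because $B^m$ decreases to $\B$. The waiting times in this argument depend only on $\varepsilon$, $m$, the speeds, and bounds for the delays and for $|z_i(0)|$.

For (b), put $\eta=\delta/(n-1)$. Since $\Phi(\B)=\B$, Proposition~\ref{sweep} allows us to apply Proposition~\ref{close} to $\B$. The resulting output $x_i$ is periodic and its input lies in $\B_{-i}$. By Proposition~\ref{barrier}, it takes values in $\Phi_i(\B_{-i})=\B_i$.

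For (c), apply Propositions~\ref{sweep} and~\ref{close} with $\eta=0$.
\end{proof}

We call an equilibrium \emph{robustly stable} if it has two properties. First, without errors it is globally asymptotically stable for all speeds and delays. Second, for each $\varepsilon>0$ there is $\delta>0$ such that errors bounded by $\delta$ give $\limsup|x(t)-x^*|\le\varepsilon$, for all speeds, delays and initial histories.

\begin{corollary}\label{iff}
If the band is a point, then the equilibrium is unique and robustly stable. Under {\rm(U)}, an equilibrium is robustly stable if and only if the band is a point.
\end{corollary}

\begin{proof}
If $\B$ is a point, it is the only equilibrium output $x^*$ by Proposition~\ref{band}. Theorem~\ref{main}(a) gives the second property. Now fix the speeds and delays, and suppose there are no errors. The proof of (a) shows that $x(t)\to x^*$ uniformly over histories with bounded $z(0)$. Since $\dot z_i=l_i\psi_i(R-z_i)$ and $\psi_i(e)$ has the sign of $e-e_i^*$, the declarations also converge uniformly. On any finite time interval, Gronwall's inequality keeps solutions near the equilibrium if their histories are close enough to it. Together these facts give Lyapunov stability. The converse follows from Theorem~\ref{main}(b).
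\end{proof}

\begin{remark}
Jumps in the delays are not needed for nonconvergence. Let $\eta=0$ in Proposition~\ref{close}, and prolong the sweeping inputs to a common length $T$. By compactness of $\Sigma_i$ and Gronwall's inequality, the sweeping inequalities survive any change of the input on a set of sufficiently small measure. Start from a history in which each $x_j$ covers $B_j$, and construct the solution one period at a time. Let $t-\tau_{ij}(t)$ rest at instants of the previous period where $x_j$ had the required values, and pass smoothly and quickly from one such instant to the next. The delays are then smooth and bounded, and each $x_i$ covers $B_i$ in every period.
\end{remark}

\section{Examples}

We apply the theorem to the two inverse demand functions considered in \cite{VAI}. Between them we give a sufficient condition for $n$ firms which does not involve the fines. All nonconvergent solutions in this section are solutions without errors.

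\subsection{Hyperbolic demand}

\begin{theorem}\label{hyperbolic}
Let $n=2$, $p(X)=1/X$, $C_i(x)=cx$ and $q_i=q$. Let the common fine be $Ne^2$ or $N\max(e,0)^2$, with $N>0$. Let $K_i=[\ux,\ox]$, where $0<\ux<(1-\sigma)/(4c)<\ox$.

If $qN\le1-\sigma$, the equilibrium is robustly stable. If $qN>1-\sigma$ and $\ux$ is small enough, then for some speeds and delays there is a solution in which both outputs are periodic and nonconstant.
\end{theorem}

\begin{proof}
Measure output in units of $(1-\sigma)/c$, divide profits by $1-\sigma$, and replace $z+e^*$ by $z$. This only rescales the speeds, and the equilibrium becomes $x^*=\frac14$, $z^*=\frac12$. Put $\theta=qN/(1-\sigma)$ and $s=x/(x+y)$. Then
\[
xP_x=g(s,z)-x,\qquad P_z=\psi(s-z),\qquad g(s,z)=\bigl(1-\psi(s-z)\bigr)s(1-s).
\]
For either fine, $\psi(e)=2\theta e$ when $e\ge0$, and $2\theta e\le\psi(e)<0$ when $e<0$. Also $J_i\subset[0,1]$.

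\emph{The case $\theta\le1$.} By symmetry $\B=I\times I$, where $I=[\alpha,\beta]$ contains $\frac14$ and $\Phi_i(I)=I$. By Lemma~\ref{compare}, a stationary plan for a belief on $I$ has $x\in I$. Its declaration lies between the extreme values of $s$ over the atoms. With $s_0=\alpha/(\alpha+\beta)$ we obtain
\[
s_0\le z^-\le\tfrac12\le z^+\le1-s_0 .
\]

We have $\beta=f(z^+,y)$ for some $y\le\beta$, and $\beta>\ux$. So for some $s\ge\frac12$,
\begin{equation}\label{top}
\beta\le g(s,z^+)\le\frac{1+2\theta(z^+-\frac12)}{4}\le\frac{z^+}{2}\le\frac{\beta}{2(\alpha+\beta)} .
\end{equation}
Hence $\alpha+\beta\le\frac12$. Likewise $\alpha=f(z^-,y)$ for some $y\in I$, and $\alpha<\ox$. So for some $s\in[s_0,\frac12]$,
\[
\alpha\ge g(s,z^-)\ge g(s,s_0)\ge(1-2s+2s_0)\,s(1-s).
\]
The last expression is a product of positive affine functions on $[s_0,\frac12]$. It is therefore log-concave and has its minimum at an endpoint. Both endpoint values are at least $s_0/2$. Thus $\alpha\ge s_0/2$, that is, $\alpha+\beta\ge\frac12$.

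Equality therefore holds throughout \eqref{top}, and $z^+=\beta/(\alpha+\beta)$. A stationary plan with this declaration must have $x=\beta$ and a belief concentrated at $\alpha$. Then $s=z^+$ and $\beta\le s(1-s)\le\frac14$. Hence $\alpha=\beta=\frac14$, and Corollary~\ref{iff} applies.

\emph{The case $\theta>1$.} We construct a sweep directly, so (U) is not needed. Choose $\beta$ with $1/(2\theta)<\sqrt\beta<\frac12$, and put $z_1=1-\sqrt\beta$. Choose $z_2>z_1$ and $s_1<1$ with $s_1>z_2+1/(2\theta)$. Put $\nu=(1-1/\theta)/8$. Then, for $s<1$,
\begin{equation}\label{negative}
g(s,z)<0\ \text{ if }s\ge s_1,\ z\le z_2;\qquad g(s,z)\le0\ \text{ if }s\ge\tfrac12,\ z\le4\nu .
\end{equation}
Choose $\lambda\in(0,1)$ with $\lambda\psi(1)+(1-\lambda)\psi(-\nu)<0$. For $\alpha>0$, put $x_0=\alpha s_1/(1-s_1)$ and $s_2=x_0/(x_0+\beta)$. Take $\alpha$ so small that
\[
s_2<\nu,\qquad \lambda g(s_1,z_2)+(1+2\theta)s_2<0 .
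\]
Then $\alpha<x_0<\beta$. Assume $\ux<\alpha$, and let $\mu$ give mass $\lambda$ to $\alpha$ and mass $1-\lambda$ to $\beta$. Our choices give $P_x^\mu(x_0,z)<0$ for $z\le z_2$. They also bound $P_z^\mu$ by a negative constant for $x\le x_0$, $z\ge2\nu$. So the averaged system preserves $\{x\le x_0,\ z\le z_2\}$, and carries this set into $\{z\le2\nu\}$ within a bounded time.

Take $k=1$, and take $l$ so small that $z$ changes by less than $\min\{\nu,(z_2-z_1)/2\}$ during any time interval of length $\ox$. Starting anywhere in $\Sigma_i$, apply four inputs in turn.
\begin{enumerate}
\item Hold $y=\beta$. Its only stationary plan is $(\sqrt\beta-\beta,\,z_1)$, and $\sqrt\beta-\beta>\beta$. By Lemma~\ref{chatter}, after a fixed time $x>\beta$ and $z<(z_1+z_2)/2$.
\item Hold $y=\alpha$ for a time $\ox$. Then $z\le z_2$ throughout, and \eqref{negative} gives $\dot x\le-1$ while $x\ge x_0$. So we end with $x\le x_0$.
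\item Apply a step input which approximates $\mu$, as in Lemma~\ref{chatter}, so that we end with $z<3\nu$.
\item Hold $y=\alpha$ for a time $\ox$. Then $z\le4\nu$ throughout, and \eqref{negative} gives $\dot x\le-1$ while $x\ge\alpha$. So $x$ falls below $\alpha$.
\end{enumerate}
Each firm thus sweeps $(\alpha,\beta)$ using $[\alpha,\beta]$. Proposition~\ref{close} with $\eta=0$ finishes the proof.
\end{proof}

For instance, the simulations in \cite{IVA} use $\sigma=0.1$, $q=0.5$ and $N=2$. With equal marginal costs, these values lie just beyond the threshold.

\subsection{Arbitrary nondecreasing fines}

In this subsection we assume $F_i'\ge0$, and that outputs are strategic substitutes, that is, $R_{xy}\le0$ on $K_i\times K_{-i}$. For $I=[\alpha,\beta]$ put
\[
\Delta(x)=\pi_x(x,\beta)-\kappa\bigl(R_x(x,\alpha)-R_x(x,\beta)\bigr).
\]
Let $r_+$ be the maximizer of $\pi(\cdot,\alpha)$ on $K_i$. Let $r_-$ be the least $x\in K_i$ with $\Delta(x)\le0$, or $\ox$ if there is none.

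\begin{proposition}\label{finefree}
Under these assumptions, the interval $\Phi_i(I)=[\alpha',\beta']$ satisfies
\begin{equation}\label{revenues}
R(\beta',\beta)\le R(r_+,\alpha),\qquad R(\alpha',\alpha)\ge R(r_-,\beta).
\end{equation}
Consequently, the equilibrium is robustly stable for all nondecreasing fines satisfying {\rm(H2)} if
\[
\sum_{i=1}^n\frac{\gamma_i}{1+\gamma_i}<1,\qquad\text{where}\quad
\gamma_i=\frac{2\max|R_y|}{\min R_x}+\frac{(1-q_i\sigma)\max|R_{xy}|}{\min|(\pi_i)_{xx}|}
\]
and the extrema are taken over $K_i\times K_{-i}$.
\end{proposition}

\begin{proof}
Let $(x,z)$ be stationary for a belief on $I$, and put $u(y)=\psi(R(x,y)-z)$. Then $\E u=0$ and $u\ge-\kappa$. Both $u$ and $R_x$ are nonincreasing in $y$, so Chebyshev's inequality gives $\E[uR_x]\ge0$. Thus $P_x^\mu\le\pi_x(x,\alpha)$. On the other hand,
\[
P_x^\mu=\E\Bigl[\pi_x(x,y)+u(y)\bigl(R_x(x,\alpha)-R_x(x,y)\bigr)\Bigr]\ge\Delta(x).
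\]
Therefore $r_-\le x\le r_+$. Since $\E u=0$, it follows that $R(r_-,\beta)\le z+e^*\le R(r_+,\alpha)$.

Write $\beta'=f(z^+,y)$ with $y\in I$. If $R(\beta',\beta)>R(r_+,\alpha)$, then $\beta'>r_+$. At $(\beta',z^+,y)$ we would have $\pi_x<0$ and $\psi>0$, hence $P_x<0$. This is impossible at a maximizer larger than $\ux$. Similarly, write $\alpha'=f(z^-,y)$. If $R(\alpha',\alpha)<R(r_-,\beta)$, then $\alpha'<r_-$, so $\pi_x\ge\Delta(\alpha')>0$ and $\psi<0$. Hence $P_x>0$ at a maximizer smaller than $\ox$, which is again impossible. This proves \eqref{revenues}.

By \eqref{revenues}, both $\beta'-r_+$ and $r_--\alpha'$ are at most $(\beta-\alpha)\max|R_y|/\min R_x$. If $r_-<r_+$, then $\pi_x(r_+,\alpha)\ge0\ge\Delta(r_-)$, and so
\[
(r_+-r_-)\min|\pi_{xx}|\le\pi_x(r_-,\alpha)-\Delta(r_-)=(1-q\sigma)\bigl(R_x(r_-,\alpha)-R_x(r_-,\beta)\bigr).
\]
Thus $\beta'-\alpha'\le\gamma_i(\beta-\alpha)$. The side lengths $D_i$ of $\B$ therefore satisfy $D_i\le\gamma_i\sum_{j\ne i}D_j$, or $D_i\le\frac{\gamma_i}{1+\gamma_i}\sum_jD_j$. Summing over $i$ shows that they all vanish.
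\end{proof}

\subsection{Linear demand}

\begin{theorem}\label{linear}
Let $n=2$, $p(X)=a-bX$, $C_i(x)=cx$ and $q_i=q$, with a common fine. Put
\[
A=\frac{a(1-\sigma)}{c},\qquad \rho=\frac{(1-q)\sigma}{1-\sigma}.
\]
Assume $1<A\le7/5$, and let each output range from $0$ to the monopoly output, which maximizes $\pi(\cdot,0)$. Then the equilibrium is robustly stable for every nondecreasing fine satisfying {\rm(H2)} if and only if
\begin{equation}\label{audit}
4A+3\rho\le7 .
\end{equation}
If \eqref{audit} fails, there is a nonconvergent solution for some exponential fine and some speeds and delays.
\end{theorem}

\begin{proof}
After a change of units, $R=x(A-x-y)$, $\pi=R-x$, and $\rho$ takes the place of $\kappa$. The equilibrium output is $x^*=(A-1)/3\le2/15$, and $K_i=[0,3x^*/2]$. Hypothesis (H1) holds, and (U) holds by Lemma~\ref{unique}. Condition \eqref{audit} reads $4x^*+\rho\le1$.

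Let $I=[\alpha,\beta]=[x^*-v,x^*+w]\subset K_i$, with $v,w\ge0$, and put $D=v+w$. Then
\[
4R(r_+,\alpha)=(A-\alpha)^2-1,\qquad 4R(r_-,\beta)\ge(A-\beta)^2-(1+\rho D)^2,
\]
with equality in the second formula if $r_->0$. So the inequalities \eqref{revenues}, with $\alpha'=\alpha$ and $\beta'=\beta$, imply
\begin{align}
4(1-x^*)w-8w^2&\le2(1+2x^*)v+v^2,\label{up}\\
4(1-x^*)v+8v^2&\le2(1+2x^*)w-w^2+2\rho D+\rho^2D^2.\label{down}
\end{align}
They are equivalent to \eqref{up} and \eqref{down} when $r_->0$.

\emph{Sufficiency.} Assume \eqref{audit}, and suppose $\B=I\times I$ with $D>0$. Adding \eqref{up} and \eqref{down} and dividing by $D$ gives
\[
2(1-4x^*-\rho)+7(v-w)\le\rho^2D .
\]
Hence $v\le\lambda w$, where $\lambda=(7+\rho^2)/(7-\rho^2)$, and so $0<w\le x^*/2$. Dividing \eqref{up} by $w$ yields $4-8x^*\le2(1+2x^*)\lambda+\lambda^2x^*/2$, that is,
\[
x^*\ge\frac{4(2-\lambda)}{(4+\lambda)^2}.
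\]
Since $\rho\le1$, we have $\lambda\le4/3$ and so $x^*\ge3/32$. Then $\rho\le5/8$ and $\lambda<1.12$, so $x^*>0.134>2/15$. This contradiction shows that $\B$ is a point.

\emph{Necessity.} Let $4x^*+\rho>1$. If $w/v=(1+2x^*)/(2-2x^*)$, the linear part of \eqref{up} is an equality and the linear part of \eqref{down} is strict. Decreasing $w$ slightly makes both strict. Scaling $(v,w)$ down, we get an interval $I$ interior to $K_i$ with $0<r_-<\ox$ and
\[
R(\beta,\beta)<R(r_+,\alpha),\qquad R(r_-,\beta)<R(\alpha,\alpha),\qquad (1+\rho)R_x(\beta,\beta)>1 .
\]
Take the exponential fine for which $\psi(e)=\rho\,(\exp(Ne)-1)$, and let $N\to\infty$.

The belief concentrated at $\alpha$ gives $z^+(I)\ge R(r_+,\alpha)$. Moreover
\[
P_x\bigl(\beta,R(r_+,\alpha),\beta\bigr)\to(1+\rho)R_x(\beta,\beta)-1>0 .
\]
So $\max\Phi_i(I)>\beta$ for large $N$.

Next choose $x_0$ slightly above $r_-$, and $z_0$ with
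\[
R(x_0,\beta)<z_0<\min\{R(x_0,\alpha),R(\alpha,\alpha)\}.
\]
For $u(y)=\psi(R(x_0,y)-z_0)$ we have $u(\alpha)\to\infty$ and $u(\beta)\to-\rho$. Let $\mu$ be the belief on $\{\alpha,\beta\}$ with $\E u=0$. Then $\mu(\{\alpha\})\to0$ and $\mu(\{\alpha\})u(\alpha)\to\rho$, so $P_x^\mu(x_0,z_0)\to\Delta(x_0)<0$. For large $N$, Lemma~\ref{compare} gives $z^-(I)\le z_0$. Since $P_x(\alpha,z_0,\alpha)\to-\infty$, we get $\min\Phi_i(I)<\alpha$. Theorem~\ref{main}(c) now applies to $I\times I$.
\end{proof}

\begin{remark}
In this market, best replies to beliefs on an interval of length $D$ have outputs in $[r_-,r_+]$, whose length is at most $(1+\rho)D/2$. For $\rho<1$ the equilibrium is therefore the only rationalizable outcome. Yet for $A=7/5$ and $7/15<\rho<1$, Theorem~\ref{linear} gives persistent oscillations. Thus the band can be strictly larger than the set of rationalizable outputs.
\end{remark}

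\section{Conclusions}

Under (H1) and (H2), the long-run outputs of a tax-evading oligopoly lie in a box computed from the static game. Under (U), this box is exact over all speeds and time-varying delays, up to arbitrarily small observation errors. The mechanism is that declarations carry memory. A firm whose declaration is adapted to old information changes its output so that its true revenue stays close to what it declares. The rivals observe these changes late and may sustain them.

Audits and fines have no effect on the equilibrium outputs, but they can decide whether the market reaches them. In the hyperbolic duopoly, raising $qN$ reduces equilibrium evasion, while convergence is guaranteed for all speeds, delays and admissible output bounds exactly up to $qN=1-\sigma$. In the linear duopolies of Theorem~\ref{linear}, every admissible fine is safe exactly when
\[
q\ge1-\frac{(1-\sigma)(7-4A)}{3\sigma}.
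\]
Neither restriction appears in the local conditions of \cite{VAI}. For constant delays our conditions remain sufficient, and we leave the exact global thresholds in that case open.

\end{document}
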